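# NOT KNOWING WHO ACTS NEXT: THE WORST-CASE PRICE OF AN UNKNOWN CONTROL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent shares a task with a fixed, known partner, and an independent coin of bias $p$ decides who makes each move. Anonymous (2027) showed that a good teammate can be weaker alone, and gave a correction that tunes an agent to a known $p$. We determine how well any agent can do when it is not told $p$ but may watch the coins and adapt. Our results are worst-case over finite tasks with total reward in $[0,1]$, and regret is measured against an agent that is told $p$. Regret $\alpha$ alone and $\beta$ at a given rate $p\in(0,1)$ can be guaranteed together exactly when $\sqrt\alpha+\sqrt{\beta/p}\ge1$; Markov policies need $\alpha+\beta\ge1$. If $p$ is only known to lie in a fixed interval of positive length, the minimax regret at horizon $T$ is $1/e-\Theta\big((\log T/T)^{1/3}\big)$. The existing correction, run exactly with a randomly drawn scale, attains the leading constant, so learning helps only at second order. The best guaranteed fraction of the optimum is exactly $1/T$ over all rates, and $(1+o(1))\sqrt{8/(\pi T)}$ over the rates between a fair coin and solo play. If the partner's skill is unknown instead, regret can be arbitrarily close to 1.

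> *"No man can serve two masters."* (see Appendix C)
> — Matthew 6:24

## 1 INTRODUCTION

Whether a move is good depends on who will play the moves after it. An agent that expects to keep control can enter a difficult position, and one that expects to hand control over should often stay out. Anonymous (2027) make this precise for a partner that takes each move with probability $1-p$. They construct a task in which the better teammate is the weaker player, and they correct a solo value oracle by a penalty on *handoff regret*. Their tuned chess agents play badly alone and recover in part when told that no partner will move, which they interpret as a mistake in deployment.

That remedy requires someone to tell the agent. Their construction also leaves the size of the conflict open, because its exchange rate diverges only as the solo loss tends to zero. Could a better method produce one agent that is nearly optimal however often its partner moves, perhaps by estimating the rate as it plays?

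We show that it cannot, and we find the price. Tuning to a rate works like posting a price to a buyer. A policy tuned to rate $u$ keeps its value at every higher rate, and may lose nearly everything at lower ones. Randomising the price therefore gives a guarantee. The main difficulty is the converse, since our agent has options that a seller lacks: it sees who moves, and it can postpone a decision by copying its partner. We build tasks on which these options are almost worthless, and prove that they are never entirely so.

**Contributions.** All statements concern a known partner, independent coins and total reward in $[0,1]$.

**(1) The solo–team frontier.** We characterise the pairs of solo and team regrets that can be guaranteed in every task, with and without memory (Theorem 3).

**(2) The price of an interval of rates.** For every fixed interval of positive length the minimax regret is $1/e-\Theta((\log T/T)^{1/3})$ (Theorem 5). Watching $o(T)$ coins beforehand does not change the limit (Proposition 6). An unknown level of partner degradation can cost almost the whole reward (Proposition 7).

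**(3) Proportional guarantees.** The optimal competitive ratio is $T$ on $[0,1]$. On $[p_0,1]$ with $\frac12\le p_0<1$ it is asymptotic to $\sqrt{2T/\pi}\,\arccos\sqrt{p_0}$ (Theorem 8).

## 2 RELATED WORK

**Shared control.** Tag-team play was introduced by Hamade et al. (2024) and analysed through handoff regret by Anonymous (2027). The same mixture of policies is the adherence-aware MDP of Grand-Clément & Pauphilet (2022), the closest earlier work on uncertain rates. They prove that the optimal value is monotone in the rate and that tuning to the lowest possible rate maximises the worst-case return. The inequality in Lemma 2 is theirs. We compare with an informed agent instead, and under this criterion the lowest rate is no longer the answer. Tessler et al. (2019) study the model with an adversarial partner.

**Regret under an unknown model.** Rigter et al. (2021) and Lutz et al. (2026) compute policies of small minimax regret for a given uncertain MDP. Carruth et al. (2024) study additive and multiplicative regret for a linear system with one unknown parameter, through least favourable priors. Zhang (2026) studies the cost of adapting to unknown rationality in Stackelberg learning. We ask for the worst case over all shared-control tasks.

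**Pricing and coding.** The constant $1/e$, the price density $1/x$ and the equal-revenue prior come from pricing without priors (Bergemann & Schlag, 2008). What we add is that shared control realises this game even against adaptive agents, and the exact order of the finite-horizon correction. The constant in Theorem 8 is the Jeffreys integral familiar from universal coding (Shtarkov, 1987; Rissanen, 1996). Its proof uses probability matching (Thompson, 1933), the parametrisation of monotone curves of Minty (1962), and convexity of log-partition functions. Štefankovič et al. (2009) draw a related square-root bound from that convexity.

## 3 SERVING A TEAM AND PLAYING ALONE

### 3.1 Team control with an unknown rate

A *task* of horizon $T$ is a finite MDP with a start state $s_1$, together with a Markov partner $\pi_{\rm w}$. The state includes the time, and play stops after $T$ moves. Rewards are non-negative and sum to at most 1 on every trajectory. Before each move, an independent coin gives control to the agent with probability $p$ and to the partner otherwise.

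The agent knows the task and a set $P\ni p$. It sees all states, actions and coins so far, and may use private randomness. A *Markov policy* uses only the current state and fresh randomness. Write $V_p^\pi$ for the expected return of agent $\pi$ from $s_1$. The optimal values at rate $u$ satisfy

$$q_u(s,a)=r(s,a)+\mathbb E[V_u^*(s')\mid s,a],\qquad V_u^*=u\max_a q_u+(1-u)\,\mathbb E_{\pi_{\rm w}}q_u .$$

Let $v(u)=V_u^*(s_1)$, and let $\rho_u=\max_a q_u-\mathbb E_{\pi_{\rm w}}q_u\ge0$ be the handoff regret of $V_u^*$. The *tuned policy* $\pi_u$ is greedy for $q_u$ at every state, with a fixed rule for ties. The correction $\mathrm{HAD}_{\lambda,d}$ of Anonymous (2027), with nominal rate $\bar p$, exact inputs and depth $d=T$, is $\pi_u$ for $u=1-\lambda(1-\bar p)$. Choosing $u$ is thus the same as choosing their scale $\lambda$. Proofs are in Appendix B.

**Definition 1 (Prices).** The *regret* of $\pi$ at rate $p$ is $v(p)-V_p^\pi$. With the outer supremum over tasks of horizon $T$, let

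$$\mathcal R_T(P)=\sup_{\rm tasks}\ \inf_\pi\ \sup_{p\in P}\ \big[v(p)-V_p^\pi\big].$$

Let $\mathcal C_T(P)$ be the infimum of those $C$ for which every such task has an agent with $V_p^\pi\ge v(p)/C$ for all $p\in P$.

**Lemma 2 (Tuned policies).** Let $\pi_u$ play at rate $p$. Then

$$M_t=\sum_{i<t}r_i+V_u^*(s_t)-(p-u)\sum_{i<t}\rho_u(s_i)$$

is a martingale, and so

$$V_p^{\pi_u}=v(u)+(p-u)\,\mathbb E_p\sum_t\rho_u(s_t).\tag{1}$$

The same holds from every state. In particular $V_p^{\pi_u}\ge v(u)$ for $p\ge u$, and $v$ is non-decreasing.

### 3.2 How much weaker must a good teammate be?

**Theorem 3 (Solo–team frontier).** Fix $p\in(0,1)$ and $\alpha,\beta\ge0$. Say that an agent *meets* $(\alpha,\beta)$ if its regret is at most $\alpha$ at rate 1 and at most $\beta$ at rate $p$.

(i) Every task, of every horizon, has an agent that meets $(\alpha,\beta)$ if and only if $\sqrt\alpha+\sqrt{\beta/p}\ge1$.

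(ii) Every task has a Markov policy that meets $(\alpha,\beta)$ if and only if $\alpha+\beta\ge1$.

With a fair coin, the best common bound on the two regrets is $1/(1+\sqrt2)^2\approx0.17$ with memory and $\frac12$ without. Every fixed scale $\lambda$ gives a Markov policy, so no choice of scale guarantees less than $\frac12$. The agent in (i) needs very little memory. It draws one bit at the start and records whether its partner has moved yet.

## 4 AN INTERVAL OF RATES

### 4.1 A random scale

**Proposition 4 (Random scale).** Draw $X$ with density $1/x$ on $[1/e,1]$. Play $\pi_u$ for the least $u$ with $v(u)\ge X$, or for $u=1$ if there is none. In every task this agent has regret at most $1/e$ at every $p\in[0,1]$.

This agent ignores both the coins and the set $P$. Using them changes only a lower-order term of the guarantee.

**Theorem 5 (Price of an unknown rate).** There is an absolute constant $c>0$ with the following property. For every interval $P\subseteq[0,1]$ of positive length there is $C_P$ such that, for all sufficiently large $T$,

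$$\frac1e-C_P\Big(\frac{\log T}{T}\Big)^{1/3}\ \le\ \mathcal R_T(P)\ \le\ \frac1e-c\,\Big(\frac{\log T}{T}\Big)^{1/3}.$$

In the hard task the agent chooses from a menu of rewards. It collects the chosen reward only if it later receives enough moves, and larger rewards need more. The partner never chooses, so the agent could copy it and gather evidence about $p$. To prevent this, the menu deteriorates just fast enough to cancel the evidence.

The exponent comes from two competing effects. Suppose the plausible rates span a width $h$. Then the first coin is worth order $h^2$ to the agent in every task. On the other hand, $T$ coins separate only about $h\sqrt{T/\log T}$ rates reliably, and the agent gains the reciprocal of that number. The two gains balance at $h=(\log T/T)^{1/6}$.

### 4.2 What rehearsal buys, and what an unknown skill costs

**Proposition 6 (Rehearsal).** Let $\mathcal R_{T,N}(P)$ be the minimax regret when the agent first sees $N\ge1$ extra coins of bias $p$. Then $\mathcal R_{T,N}(P)\le2\sqrt{T/N}$. If $P$ is a fixed interval of positive length and $N=o(T)$, then $\mathcal R_{T,N}(P)\to1/e$.

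The guarantee of $1/e$ rests on the ordering in Lemma 2. The degraded partners in Proposition 19(b) of Anonymous (2027) have no such ordering, and no comparable guarantee exists for them.

**Proposition 7 (Unknown skill).** Let $p\in(0,1)$ be known. Let the partner be $(1-\omega)\pi_{\rm w}+\omega\cdot\text{uniform}$, with $\omega$ unknown in an interval $\Omega\subseteq[0,1]$ of positive length. For every $\varepsilon>0$ there is a task in which every agent, at some $\omega\in\Omega$, loses at least $1-\varepsilon$ against an agent that is told $\omega$.

**Discounting.** Lemma 2, the sufficiency claims of Theorem 3 and Proposition 4 use only the Bellman equation and values in $[0,1]$. They therefore hold in the discounted model of Anonymous (2027), with values divided by $R/(1-\gamma)$. Our hard tasks pay only at the end. Replacing a payment $x$ by an absorbing state with reward $Rx$ multiplies all normalised values by $\gamma^T$. So the frontier and the constant $1/e$ are also sharp in that model as $\gamma\to1$.

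## 5 A FRACTION OF THE OPTIMUM

Additive regret says little when success is rare. The optimum can be exponentially smaller at one rate than at another, yet a single agent stays within a polynomial factor of it at all rates.

**Theorem 8 (Competitive ratio).** (i) $\mathcal C_T([0,1])=T$ for every $T\ge1$.

(ii) For fixed $p_0\in[\frac12,1)$, as $T\to\infty$,

$$\mathcal C_T([p_0,1])=(1+o(1))\sqrt{\frac{T}{2\pi}}\int_{p_0}^1\frac{dp}{\sqrt{p(1-p)}}=(1+o(1))\sqrt{\frac{2T}{\pi}}\,\arccos\sqrt{p_0}.$$

In particular $\mathcal C_T([\frac12,1])\sim\sqrt{\pi T/8}$.

For the upper bound in (ii), consider the agent's expected share of the moves when trajectories are weighted by their reward. Under $\pi_u$ at rate $u$, this share increases with $u$. By Lemma 2 it also lies between $u$ and 1. Tuned policies can be bad substitutes for one another only where the share changes, and these constraints limit how much it can change.

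## 6 CONCLUSION

For an agent that is not told who acts next, the conflict between solo and team play has a definite worst-case size. A randomised version of the existing correction is minimax optimal to first order, so no other method can improve the constant $1/e$.

The results have limits. They are worst-case statements, and the hard tasks of Theorems 5 and 8 use a number of actions that grows with $T$. The constants in the second-order term are crude. The agents behind the upper bounds of Theorems 5 and 8(ii) come from the minimax theorem, and we give no efficient algorithm for them. We also model only the agent's own partner, whereas the chess experiments of Anonymous (2027) include an opposing team.

## A AUXILIARY RESULTS

Logarithms are natural. Write $\phi(p)=\arcsin\sqrt p$ and $\theta(p)=\log\frac p{1-p}$.

A task has finitely many deterministic agents, and every agent is a mixture of them. Given the coin sequence, the law of play does not depend on $p$. Hence

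$$V_p^\pi=\sum_{k=0}^Tc_k(\pi)\,p^k(1-p)^{T-k},\qquad c_k(\pi)\ge0,\tag{2}$$

and $v$ is continuous. By the minimax theorem, a guarantee for all $p$ in a compact interval follows from the same guarantee on average under every prior, with an agent that may depend on the prior. By continuity it suffices to treat a weakly dense family of priors.

**Lemma 9 (Changing the rate).** The laws of $N$ coins at rates $p$ and $u$ are at total variation distance at most $\sqrt N\sin|\phi(p)-\phi(u)|$. For $0<u<1$,

$$\sin|\phi(p)-\phi(u)|\le\frac{|p-u|}{\sqrt{u(1-u)}},\qquad \Pr\nolimits_p(E)^2\le\Pr\nolimits_u(E)\,\exp\frac{T(p-u)^2}{u(1-u)},$$

where $E$ is any event of the play of a fixed agent.

*Proof.* The Hellinger affinity of the two laws is $A=\cos^N(\phi(p)-\phi(u))$. The distance is at most $\sqrt{1-A^2}$, and Bernoulli's inequality gives the first claim. Next,

$$\sin(\phi(p)-\phi(u))=\frac{p-u}{\sqrt{p(1-u)}+\sqrt{u(1-p)}},$$

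and one term of the denominator is at least $\sqrt{u(1-u)}$. Finally, the likelihood ratio of $T$ coins has second moment $\big(1+\frac{(p-u)^2}{u(1-u)}\big)^T$ at rate $u$. Apply Cauchy–Schwarz. □

**Lemma 10 (Pricing with slack).** Let $\mu$ have a positive density on $(0,1)$, and define $p(s)$ by $\mu[p(s),1]=s$. Let $f:[0,1]\to[0,1]$ be continuous, with $f(u)\,\mu[u,1]\le B\le1$ for all $u$. Then $\operatorname{gap}(s)=\min\{1,B/s\}-f(p(s))$ is non-negative, and

$$\frac1e-\Big(\int f\,d\mu-B\Big)\ \ge\ \frac12\Big(B-\frac1e\Big)^2+\int_0^1\operatorname{gap}(s)\,ds .$$

*Proof.* We have $\int f\,d\mu=\int_0^1f(p(s))\,ds$ and $\int_0^1\min\{1,B/s\}\,ds=B+B\log(1/B)$. The function $B\log(1/B)$ has maximum $1/e$ at $B=1/e$, and its second derivative is at most $-1$ on $(0,1]$. □

**Lemma 11 (Gaussian energy).** Let $T\ge2$, and let $\nu$ be a measure of mass $w$ on an interval of length $L$. Then

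$$\iint e^{-(z-z')^2/2}\,d\nu\,d\nu\ \ge\ \frac{\sqrt{2\pi}\,(1-2/T)^2\,w^2}{L+2\sqrt{\log T}}.$$

*Proof.* Let $g$ be the $N(0,\frac12)$ density. The left side equals $\sqrt{2\pi}\,\|g*\nu\|_2^2$. The function $g*\nu$ has mass at least $(1-2/T)w$ within distance $\sqrt{\log T}$ of the interval. Apply Cauchy–Schwarz on that set. □

## B DEFERRED PROOFS

In the constructions, a play that "ends" idles until step $T$, and all payments are made at step $T$.

**Proof of Lemma 2.** Under $\pi_u$ at rate $p$,

$$\mathbb E[r_t+V_u^*(s_{t+1})\mid s_t]=p\max_aq_u+(1-p)\mathbb E_{\pi_{\rm w}}q_u=V_u^*(s_t)+(p-u)\rho_u(s_t).$$

This is the martingale property. Equating $\mathbb EM_1$ and $\mathbb EM_{T+1}$ gives (1), which is a performance-difference identity in the sense of Kakade & Langford (2002). □

**Proof of Theorem 3.** *Step 1: sufficiency in (i).* Let $x=\max_aq_p(s_1,a)$. The policy $\pi_p$ has team regret 0. Alone it earns at least $x$, by Lemma 2 applied after its first move, so its solo regret is at most $1-x$.

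A second agent follows $\pi_1$ until the partner first moves, and follows $\pi_p$ afterwards. Its solo regret is 0. At rate $p$ it is optimal if the partner gets the first move, and otherwise loses at most $x$. Its team regret is therefore at most $px$.

Using the first agent with probability $w$ gives regrets at most $w(1-x)$ and $(1-w)px$. For $x\in\{0,1\}$ take $w=x$. Otherwise $w=\min\{1,\alpha/(1-x)\}$ works, because

$$\inf_{0<x<1}\Big[\frac\alpha{1-x}+\frac{\beta}{px}\Big]=\big(\sqrt\alpha+\sqrt{\beta/p}\big)^2.\tag{3}$$

*Step 2: necessity in (i).* Fix $x\in(0,1)$. The first state has three actions. *Quit*, which the partner plays, pays 0. *Solid* pays $x$. *Sharp* enters a corridor of $L$ steps that pays 1 if completed. At each corridor step one action continues, and the partner's action ends play with 0.

Let $1-w$ be the probability that the agent chooses sharp when it has the first move. This number is the same at both rates. The solo regret is at least $w(1-x)$ and the team regret is at least $p(1-w)(x-p^L)$. For large $L$, meeting $(\alpha,\beta)$ therefore requires

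$$1\le\frac\alpha{1-x}+\frac\beta{p(x-p^L)}.$$

Let $L\to\infty$ and apply (3).

*Step 3: sufficiency in (ii).* If $v(p)\le\beta$, play $\pi_1$. Otherwise play $\pi_p$, whose solo regret is at most $1-v(p)<1-\beta\le\alpha$.

*Step 4: necessity in (ii).* Suppose $\beta<x<1-\alpha$. Chain $K$ stages of two steps each, with one entry state per stage, and pay 1 for passing them all. At an entry state, *solid* is the partner's choice and passes the stage with probability $x^{1/K}$. *Sharp* leads to a state where one action passes and the partner's action ends play with 0. Then $v(1)=1$ and $v(p)\ge x$.

Let a Markov policy choose sharp with probability $w_i$ in stage $i$, and put $W=\sum_iw_i$. Then

$$V_1^\pi\le\prod_i\big(w_i+(1-w_i)x^{1/K}\big)\le x\,e^{W(x^{-1/K}-1)},\qquad V_p^\pi\le\prod_i\big(1-p(1-p)w_i\big)\le e^{-p(1-p)W}.$$

If $W\le\sqrt K$, the solo regret is at least $1-x-o(1)$. Otherwise the team regret is at least $x-o(1)$. For large $K$, no Markov policy meets $(\alpha,\beta)$. □

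**Proof of Proposition 4.** If $X\le v(p)$, the chosen $u$ is at most $p$, so the agent earns at least $v(u)\ge X$ by Lemma 2. For $v(p)\ge1/e$ its value is thus at least $\int_{1/e}^{v(p)}x\cdot x^{-1}dx=v(p)-1/e$. For smaller $v(p)$ there is nothing to prove. □

### B.1 The lower bound in Theorem 5

**Lemma 12 (An expiring menu).** Let $p_1<\dots<p_n$ lie in $[\kappa,1-\kappa]$ with spacing $\Delta$, where $\kappa>0$. Put $D=\theta(p_n)-\theta(p_1)$, $K=\lceil\kappa^{-1}\log T\rceil$ and $\eta=e^{-T\Delta^2/4}$. Assume $K\le T/2$ and $DK\le\frac12$. Then there is a task of horizon $T$ in which every agent's regret, averaged over the $n$ rates, is at least

$$\frac1e-\frac{D^2}{\kappa^2}-\frac2n-2\eta-\frac1T .$$

*Proof. Step 1: the task.* Let the true rate be $p_J$, with $J$ uniform on $\{1,\dots,n\}$. Let $\tau$ be the first step at which the agent has the move. Given $\tau=t$, the law of $J$ is $\mu_t(j)\propto p_j(1-p_j)^{t-1}$. Define

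$$G_t(i)=\sum_{j\ge i}\mu_t(j),\qquad c_t=e^{-1-D(t-1)},\qquad x_t(i)=\min\{1,\ c_t/G_t(i)\}.$$

In steps $1,\dots,K$ the mover either *waits*, as the partner always does, or *commits* to an index $i$. After a commitment nothing happens until step $K+1$. In each of the last $L=T-K$ steps the mover *hits* or *misses*, and the partner always misses. A commitment to $i$ at step $t$ pays $x_t(i)$ if there are at least $(p_i-\Delta/2)L$ hits. Everything else pays 0. The state records the commitment, its time and the number of hits.

By Hoeffding's inequality and $L\ge T/2$, an agent that always hits passes test $J$ with probability at least $1-\eta$. Any agent passes a test $i>J$ with probability at most $\eta$.

*Step 2: the informed agent.* It can commit to $J$ at step $\tau$ and then always hit. Both $p_j$ and $1-p_j$ vary by a factor of at most $e^D$, so $\max_j\mu_t(j)\le e^{DK}/n\le2/n$ for $t\le K$.

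The sum $\sum_j\mu_t(j)x_t(j)$ is a Riemann sum, with mesh at most $2/n$, of the monotone function $\min\{1,c_t/s\}$ on $[0,1]$. Given $\tau=t\le K$, the informed agent therefore earns at least

$$c_t+c_t\log(1/c_t)-2/n-\eta.$$

*Step 3: any other agent.* By linearity we may assume it is deterministic. Consider a history with $\tau=t$ on which it commits to $i$ at step $t'\ge t$. It has had $k\le t'-t$ further moves after step $t$. The posterior of $J$ is proportional to $\mu_{t'}(j)e^{k\theta(p_j)}$, and hence is at most $e^{D(t'-t)}\mu_{t'}(j)$. The conditional expected reward is at most

$$x_{t'}(i)\,e^{D(t'-t)}G_{t'}(i)+\eta\ \le\ c_{t'}e^{D(t'-t)}+\eta\ =\ c_t+\eta .$$

If $\tau>K$, the agent earns 0.

*Step 4: subtract.* The average regret is at least

$$\sum_{t\le K}\Pr(\tau=t)\,c_t\log(1/c_t)-2/n-2\eta.$$

With $s=D(t-1)$ we have $c_t\log(1/c_t)=e^{-1}(1+s)e^{-s}\ge e^{-1}(1-s^2/2)$. Finally, $\Pr(\tau>K)\le(1-\kappa)^K\le1/T$ and $\mathbb E\tau^2\le2/\kappa^2$. □

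**Proof of Theorem 5, lower bound.** Choose $\kappa>0$ so that $P\cap[\kappa,1-\kappa]$ has positive length. Take $\Delta=2\sqrt{\log T/T}$ and $n=\lceil\Delta^{-2/3}\rceil$. Since $n\Delta\to0$, the rates fit into this set for large $T$. Also $D=O(n\Delta)=O(\Delta^{1/3})$, so the assumptions of Lemma 12 hold for large $T$. Now $\eta=1/T$, and both $D^2$ and $1/n$ are $O(\Delta^{2/3})=O((\log T/T)^{1/3})$. □

### B.2 The upper bound in Theorem 5

It suffices to treat $P=[0,1]$ and a prior $\mu$ with positive density. Fix a task and define

$$B=\max_\pi\int V_p^\pi\,d\mu,\qquad \varepsilon=\frac1e-\Big(\int v\,d\mu-B\Big),\qquad m=\int p\,d\mu,\qquad h=\frac{\int|p-m|\,d\mu}{\sqrt{m(1-m)}} .$$

We must show $\varepsilon\ge c(\log T/T)^{1/3}$. By Lemma 2, $v(u)\,\mu[u,1]\le B$, so Lemma 10 applies with $f=v$.

**Lemma 13 (The value of the first coin).** $\varepsilon\ge h^2/(4\cdot10^4)$.

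*Proof. Step 1: two subproblems.* Condition on whether the first move is the agent's (A) or the partner's (W). The posteriors and the informed values are

$$d\mu_A=\frac pm\,d\mu,\quad d\mu_W=\frac{1-p}{1-m}\,d\mu,\quad v_A(p)=\max_aq_p(s_1,a),\quad v_W(p)=\mathbb E_{\pi_{\rm w}}q_p(s_1,\cdot).$$

Note that $v_W\le v_A$. Let $B_A,B_W$ be the best conditional Bayes values. The agent sees the coin, so $B=mB_A+(1-m)B_W$.

Lemma 2, applied after the first move, gives $v_A(u)\mu_A[u,1]\le B_A$ and $v_W(u)\mu_W[u,1]\le B_W$. So Lemma 10 applies to both subproblems. Call its left sides $\varepsilon_A,\varepsilon_W\ge0$, and put $\varepsilon'=\varepsilon_A+\varepsilon_W$. Then

$$\varepsilon=m\varepsilon_A+(1-m)\varepsilon_W\ge m(1-m)\,\varepsilon'.$$

*Step 2: compare the posteriors.* Define $\psi$ by $\psi(\mu_W[u,1])=\mu_A[u,1]$. Since $d\mu_A/d\mu_W$ increases with the rate, $\psi$ is concave, with $\psi(0)=0$ and $\psi(1)=1$. The maximum of $\psi(z)-z$ is the total variation distance

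$$g=\frac{\int|p-m|\,d\mu}{2m(1-m)},\qquad\text{so that}\qquad m(1-m)g^2=h^2/4 .$$

By concavity, $\psi(z)-z\ge g/4$ for $z\in[\frac12,\frac34]$.

*Step 3: the subproblems cannot both be extremal.* We claim $g\le100\sqrt{\varepsilon'}$, which proves the lemma. This is trivial if $\varepsilon'\ge10^{-4}$. Otherwise Lemma 10 gives $B_A,B_W\in[\frac13,\frac12]$ and $|B_A-B_W|\le2\sqrt{\varepsilon'}$.

Let $z=\mu_W[u,1]\in[\frac12,\frac34]$. Since $v_W(u)\le v_A(u)\le B_A/\psi(z)$,

$$\operatorname{gap}_W(z)\ \ge\ \frac{B_W}z-\frac{B_A}{\psi(z)}=\frac{B_W-B_A}{z}+B_A\frac{\psi(z)-z}{z\,\psi(z)}\ \ge\ \frac g{12}-4\sqrt{\varepsilon'} .$$

Integrating over $[\frac12,\frac34]$ gives $\varepsilon'\ge g/48-\sqrt{\varepsilon'}$. Hence $g\le96\sqrt{\varepsilon'}$. □

The next lemma uses handoff regret. Where $v$ is flat, identity (1) forces the total handoff regret to be small. A tuned policy then keeps most of its value well below its own rate.

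**Lemma 14 (Cells).** There are absolute constants $C,T_0$ such that, for every task of horizon $T\ge T_0$, the set $[0,1]$ can be cut into intervals, called cells, with two properties.

(a) If $p\le u$ lie in one cell, then $V_p^{\pi_u}\ge v(u)-\frac16$.

(b) An interval whose image under $\phi$ has length $\ell$ meets at most $C\big(\ell\sqrt{T/\log T}+T^{1/4}\big)$ cells.

*Proof. Step 1: the cells.* Let $k=\lceil60\sqrt{T/\log T}\rceil$, $\delta=\pi/(2k)$ and $b_j=\sin^2(j\delta)$ for $0\le j\le k$. Call the block $[b_j,b_{j+1}]$ *flat* if $1\le j\le k-3$ and $v(b_{j+2})-v(b_j)\le T^{-1/5}$. Each flat block is a cell.

Since $v$ is monotone with values in $[0,1]$, at most $3+2T^{1/5}$ blocks are not flat. Cut each of them into $O(\sqrt{\log T})$ cells of $\phi$-length at most $1/(6\sqrt T)$. Property (b) follows. On these short cells, (a) follows from Lemma 9.

*Step 2: geometry of a flat block.* Let $p\le u$ lie in the flat block $[b_j,b_{j+1}]$, and put $u'=b_{j+2}$. The derivative $dp/d\phi=\sin2\phi=2\sqrt{p(1-p)}$ is concave and non-negative on $[0,\pi/2]$. As $1\le j\le k-3$, it varies by a factor of at most 3 on $[j\delta,(j+2)\delta]$. Hence

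$$u-p\le3(u'-u),\qquad u'-p\le12\,\delta\sqrt{u'(1-u')} .$$

*Step 3: large handoff regret is rare.* Let the agent play $\pi_u$. Put $\Sigma=\sum_t\rho_u(s_t)$ and $E=\{(u-p)\Sigma>\frac1{12}\}$. By (1),

$$(u'-u)\,\mathbb E_{u'}\Sigma\le v(u')-v(u)\le T^{-1/5}.$$

Markov's inequality gives $\Pr_{u'}(E)\le36\,T^{-1/5}$. Since $144\,T\delta^2\le\frac1{10}\log T$, Lemma 9 gives $\Pr_p(E)\le6\,T^{-1/20}$. This is at most $\frac1{12}$ for large $T$.

*Step 4: stop the martingale.* Let $\sigma$ be the first $t$ with $(u-p)\sum_{i\le t}\rho_u(s_i)>\frac1{12}$, or $T+1$ if there is none. The reward so far plus $V_u^*(s_t)$ never exceeds 1. So at rate $p$ the martingale of Lemma 2 satisfies

$$M_\sigma\le\sum_tr_t+\mathbf 1_E+\tfrac1{12}.$$

Optional stopping gives $v(u)\le V_p^{\pi_u}+\frac16$. □

**Proof of Theorem 5, upper bound.** We may assume $\varepsilon<10^{-4}$. Then $B\in[\frac13,\frac12]$ by Lemma 10.

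*Step 1: the middle of the prior meets few cells.* By Lemma 9, $\int|\phi(p)-\phi(m)|\,d\mu\le\pi h/2$. The prior has mass at least $\frac14$ on each side of the interval $[p(\frac34),p(\frac12)]$. So this interval has $\phi$-length at most $2\pi h$. The cells of Lemma 14 therefore cut the quantile range $s\in[\frac12,\frac34]$ into

$$k=O\big(h\sqrt{T/\log T}+T^{1/4}\big)$$

intervals.

*Step 2: each cell leaves slack.* Let $s$ lie inside one such interval $(s_-,s_+)$, and put $u=p(s)$. The policy $\pi_u$ earns at least $v(u)$ on prior mass $s$. It earns at least $v(u)-\frac16$ on a further mass $s_+-s$. Thus $B\ge s_+v(u)-(s_+-s)/6$, and

$$\operatorname{gap}(s)=\frac Bs-v(u)\ \ge\ \frac{s_+-s}{s_+}\Big(\frac Bs-\frac16\Big)\ \ge\ \frac{s_+-s}6 .$$

Lemma 10 and Cauchy–Schwarz give $\varepsilon\ge\sum(s_+-s_-)^2/12\ge1/(192k)$.

*Step 3: combine.* If $h\ge(\log T/T)^{1/6}$, apply Lemma 13. Otherwise $k=O((T/\log T)^{1/3})$, and Step 2 applies. In both cases $\varepsilon\ge c(\log T/T)^{1/3}$. □

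### B.3 Rehearsal and unknown skill

**Proof of Proposition 6.** *Step 1: upper bound.* Play $\pi_{\hat p}$, where $\hat p$ is the observed frequency. For $p\in\{0,1\}$ this is optimal. Otherwise, given $\hat p$, Lemma 9 bounds the change in any policy's value between the rates $p$ and $\hat p$ by $\sqrt T|\hat p-p|/\sqrt{p(1-p)}$. The regret is at most twice this quantity, and $\mathbb E|\hat p-p|\le\sqrt{p(1-p)/N}$.

*Step 2: the limit.* Fix $n$ and apply Lemma 12 inside $P$ with $\Delta=n/\sqrt T$. Then $DK\to0$. By Lemma 9, the laws of the $N$ extra coins at $p_j$ and at $p_1$ differ by $O(n^2\sqrt{N/T})=o(1)$. An agent without rehearsal can thus imitate one with rehearsal, at a cost of $o(1)$, by simulating coins of bias $p_1$. So

$$\liminf\mathcal R_{T,N}(P)\ge1/e-2/n-2e^{-n^2/4}.$$

Let $n\to\infty$. Proposition 4 gives the matching upper bound. □

**Proof of Proposition 7.** *Step 1: the task.* Take $n\ge2$ actions, levels $\omega_1<\dots<\omega_n$ in $\Omega$, and three phases of $L$ steps. In phase 1, $\pi_{\rm w}$ is uniform and the state records the most frequent action $i$, with ties broken by index. In phases 2 and 3, action 1 counts as a hit. The policy $\pi_{\rm w}$ plays action 2 in phase 2 and action 1 in phase 3.

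An agent that always plays 1 obtains hit probabilities

$$a(\omega)=p+(1-p)\,\omega/n,\qquad b(\omega)=1-(1-p)(1-1/n)\,\omega$$

in these two phases, and no agent obtains more. Choose $\zeta>0$ below half of every gap between the numbers $a(\omega_j)$, and below half of every gap between the numbers $b(\omega_j)$. The task pays 1 if the two hit frequencies are at least $a(\omega_i)-\zeta$ and $b(\omega_i)-\zeta$.

*Step 2: the regret.* Let $L\to\infty$. An agent that is told $\omega_j$ plays $j$ in phase 1 and action 1 afterwards, and earns $1-o(1)$. At level $\omega_j$, an outcome $i>j$ fails phase 2 with probability $1-o(1)$, and an outcome $i<j$ likewise fails phase 3.

The law of phase 1 does not depend on $\omega$. For an uninformed agent, some $j$ is therefore selected with probability at most $1/n$. Its regret at $\omega_j$ is at least $1-1/n-o(1)$. □

### B.4 The competitive ratio

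Both lower bounds use the following *threshold task*, with $L=T-1$. At the first move the partner quits for 0, while the agent may choose $k\in\{0,\dots,L\}$. Then follow $L$ steps of hit or miss, in which the partner misses. Choice $k$ pays $x_k$ if there are at least $k$ hits.

Put $S_k(p)=\Pr[\mathrm{Bin}(L,p)\ge k]$. If the agent chooses $k$ with probability $w_k$, then

$$v(p)=p\max_kx_kS_k(p),\qquad V_p^\pi\le p\sum_kw_kx_kS_k(p).\tag{4}$$

**Proof of Theorem 8(i).** *Step 1: upper bound.* The coefficient $c_0$ in (2) is the same for all agents. Draw $k$ uniformly from $\{1,\dots,T\}$ and use an agent that maximises $c_k$. Each coefficient of this mixture is at least $1/T$ times the largest possible one. So its value is at least $v(p)/T$ at every $p$.

*Step 2: lower bound.* For $\epsilon\in(0,1)$, take $x_k=\epsilon^{(L-k)^2}$ and $p_j=\epsilon^{2(L-j)}$ for $0\le j\le L$. We have $p^k\le S_k(p)\le2^Lp^k$ and $x_kp_j^k=\epsilon^{(k-j)^2+L^2-j^2}$. Hence $x_kS_k(p_j)\le2^L\epsilon\,x_jS_j(p_j)$ for $k\ne j$.

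Some $j$ has $w_j\le1/T$. By (4), $V_{p_j}^\pi\le(1/T+2^L\epsilon)\,v(p_j)$. Let $\epsilon\to0$. □

**Proof of Theorem 8(ii), lower bound.** *Step 1: equalise the choices.* Let $b=\lceil L^{2/3}\rceil$. Let $\nu$ be the law of the minimum of $b$ uniform variables, with density $b(1-p)^{b-1}$. Then $\int S_k\,d\nu$ is the probability that the $k$ smallest of $L+b$ uniform variables all lie among the first $L$. This equals $\binom Lk/\binom{L+b}k$.

Take $x_k=\alpha\binom{L+b}k/\binom Lk$, with $\alpha>0$ small enough that all $x_k\le1$. By (4), every agent has $\int V_p^\pi\,p^{-1}d\nu\le\alpha$. An agent with ratio $C$ on $[p_0,1]$ therefore satisfies

$$C\ \ge\ \int_{p_0}^1\max_k\frac{x_k}\alpha\,S_k(p)\,b(1-p)^{b-1}\,dp .$$

*Step 2: the integrand.* Fix $p<1$ and take $k=\lfloor p(L+b)\rfloor$. Write $\beta_j=\Pr[\mathrm{Bin}(L,p)=j]$. The integrand is at least

$$\frac b{1-p}\cdot\Pr[\mathrm{Bin}(L+b,p)=k]\cdot\sum_{j\ge k}\frac{\beta_j}{\beta_k}.$$

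By Stirling's formula, the middle factor is asymptotic to $(2\pi Lp(1-p))^{-1/2}$. Uniformly for $k\le j\le k+\sqrt L$,

$$\frac{\beta_{j+1}}{\beta_j}=1-\frac{j+1-p(L+1)}{(j+1)(1-p)}=1-(1+o(1))\frac b{L(1-p)} .$$

Since $b/\sqrt L\to\infty$, the sum is at least $(1-o(1))L(1-p)/b$. The integrand is thus at least $(1-o(1))\sqrt{L/(2\pi p(1-p))}$. Fatou's lemma finishes the proof. □

**Proof of Theorem 8(ii), upper bound.** We may assume $v(1)>0$. Then $v(p)\ge p^Tv(1)>0$ on $[p_0,1]$. Put $\Gamma(u,p)=V_p^{\pi_u}/v(p)\le1$.

*Step 1: probability matching.* It suffices to treat a finitely supported prior $\mu$ on $[p_0,1)$. Draw $u\sim\mu$ and play $\pi_u$. By symmetry and the AM–GM inequality, the average fraction of the optimum is at least

$$\mathcal E=\iint\sqrt{\Gamma(u,p)\,\Gamma(p,u)}\,d\mu(u)\,d\mu(p).$$

We bound $\mathcal E$ from below.

*Step 2: convexity.* By (2), $V_p^{\pi_u}=(1-p)^Te^{F_u(\theta(p))}$, where $F_u(\theta)=\log\sum_kc_k(\pi_u)e^{k\theta}$ is convex. Put $y(u)=F_u'(\theta(u))/T\le1$.

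At $p=u$, the derivative of $\log V_p^{\pi_u}$ with respect to $\theta(p)$ is $T(y(u)-u)$. It is non-negative by Lemma 2, so $y(u)\ge u$. Bounding $F_u$ and $F_p$ from below by their tangents gives

$$\Gamma(u,p)\,\Gamma(p,u)\ \ge\ \exp\big(-T\,(\theta(p)-\theta(u))\,(y(p)-y(u))\big).\tag{5}$$

The left side is at most 1, so $y$ is non-decreasing.

*Step 3: reduce to Gaussian energies.* Let $\delta=1/\log T$ and $n=\lceil\log^2T\rceil$. Define $p_i$ by $\theta(p_i)=\theta(p_0)+i\delta$ for $i\le n$, and note that $\theta(p_n)\ge\log T$. Put $y_i=y(p_i)$ and $\sigma_i=\sqrt{(p_i-p_{i-1})/\delta}$. On $[p_{i-1},p_i)$ define

$$z(p)=\tfrac12\sqrt T\,\big(\sigma_i\theta(p)+y(p)/\sigma_i\big).$$

This function takes values in an interval of length

$$L_i=\tfrac12\sqrt T\,\big(\sigma_i\delta+(y_i-y_{i-1})/\sigma_i\big).$$

By (5) and AM–GM, $\sqrt{\Gamma(u,p)\Gamma(p,u)}\ge e^{-(z(p)-z(u))^2/2}$ for $u,p$ in this piece. If the piece has prior mass $w_i$, Lemma 11 shows that it contributes at least $w_i^2/A_i$ to $\mathcal E$, where

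$$A_i=\frac{L_i+2\sqrt{\log T}}{\sqrt{2\pi}\,(1-2/T)^2}.$$

On the last piece $[p_n,1)$, all rates are at least $T/(T+1)$. There,

$$V_p^{\pi_u}\ge p^TV_1^{\pi_u}\ge p^Tv(u)\ge p^Tu^Tv(1)\ge e^{-2}v(p),$$

so we may take $A_{n+1}=e^2$. Cauchy–Schwarz now gives

$$\frac1{\mathcal E}\ \le\ \sum_{i=1}^{n+1}A_i=\frac{1+o(1)}{\sqrt{2\pi}}\sum_{i=1}^nL_i+O(\log^{5/2}T).$$

*Step 4: sum the lengths.* On $[\frac12,1)$ the derivative $dp/d\theta=p(1-p)$ decreases, so the $\sigma_i$ decrease. Put $e_i=y_i-p_i\in[0,1-p_i]$. Summation by parts and $\sigma_n^2\ge p_n(1-p_n)$ give

$$\sum_{i=1}^n\frac{e_i-e_{i-1}}{\sigma_i}\ \le\ \frac{e_n}{\sigma_n}\ \le\ \sqrt{\frac{1-p_n}{p_n}}\ \le\ \frac1{\sqrt T}.$$

Since $(p_i-p_{i-1})/\sigma_i=\sigma_i\delta$, it follows that $\sum_iL_i\le\sqrt T\sum_i\sigma_i\delta+\frac12$. Finally, $\sigma_i\le\sqrt{p_{i-1}(1-p_{i-1})}$, so

$$\sum_i\sigma_i\delta\ \le\ \frac\delta2+\int_{\theta(p_0)}^\infty\sqrt{p(1-p)}\,d\theta=\frac\delta2+\int_{p_0}^1\frac{dp}{\sqrt{p(1-p)}} .$$

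The last integral equals $2\arccos\sqrt{p_0}$. All error terms are uniform in the task and the prior, which proves the bound. □

## C ON THE EPIGRAPH

The two masters are the agent's two deployments, alone and in a team. For Markov policies, Theorem 3 agrees with the verse: the best guarantees come from serving one deployment and neglecting the other. An agent with a private random bit and a little memory can guarantee more to both, and the curve $\sqrt\alpha+\sqrt{\beta/p}=1$ says how much.
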